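\documentclass[a4paper, pra, aps, onecolumn, 11pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\p}{\pmb{\phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Clifford points maximize the signal of random Pauli observables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Non-local observables of a variational quantum algorithm can be modeled by $m$ independent random Pauli operators. We determine how many of them can leave their barren plateaus at once. With high probability, the maximum over all quantum states of the sum of their squared expectation values is \emph{exactly} the size of the largest commuting subset, which is $(2+o(1))\log_2 m$. The maximum is therefore attained at a stabilizer state, and we show that near-maximizers have nearly stabilizer expectation values. In graph terms, the commutation index equals the independence number for almost all graphs, although this equality is false in general and the Lov\'asz bound is typically of order $\sqrt m$. The main tool is a norm bound that holds for all linear combinations of the operators simultaneously and does not grow with the number of qubits. It implies that in every state all but $\log_2^5 m$ terms have a bounded sum of squared expectation values.
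\end{abstract}
\maketitle

\section*{Introduction}

Variational quantum algorithms (VQAs) \cite{Cerezo} train a parameterized circuit to minimize an expectation value. Their best known obstacle is the barren plateau (BP), a landscape that is exponentially flat outside a tiny part of the parameter space \cite{McClean, Larocca}. A common remedy is a warm start. Clifford points, where the circuit is classically simulable, are natural candidates for it \cite{Ravi}.

Building on \cite{Traps}, Nemkov \cite{Nemkov} modeled non-local observables by random Pauli operators and showed that they anti-concentrate. On $n$ qubits, two terms are both non-zero at a fraction $4^{-n}$ of the Clifford points on average. That work proposed to look for warm starts among the exceptional Clifford points where many terms are non-zero. Averages do not tell how good these points are, or whether better points are hidden between them.

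In this paper we settle both questions for this model. We measure the number of active terms by the sum of their squared expectation values. With high probability no quantum state has a larger sum than the best stabilizer state. Hence no circuit, however deep and however well adapted to the observables, activates more terms than a Clifford circuit does.

The maximal sum is known as the beta number or, up to normalization, the commutation index. It depends only on the anticommutation graph $G$ \cite{XSW}, and it enters bounds on ground energies, glassiness and the cost of learning Pauli observables \cite{HO, ACKK, CGY}. It lies between the independence number and the Lov\'asz number, $\alpha(G)\le\beta(G)\le\vartheta(G)$ \cite{HO, GHG}. The equality $\beta=\alpha$ was asked about in \cite{HO} and conjectured in \cite{GHG}. It was refuted in \cite{XSW}, where the ratio $\beta/\alpha$ was shown to be unbounded (see \cite{SLH} for a consequence). Its weighted version fails even for almost all graphs \cite{Perfect}. We prove that the original equality holds for almost all graphs.

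For $m$ random Pauli operators the Lov\'asz number only gives $\beta=O(\sqrt m)$ \cite{Juhasz}, and the restricted isometry theorem of \cite{Liu} gives a bound polynomial in $n$. The norm of a single random Pauli Hamiltonian is determined in \cite{CDBBT, BvH} when $m$ exceeds a power of $n$, and its moments are studied in \cite{DKS}. We need a different kind of estimate, in which the coefficients may be chosen after seeing the operators and may be supported on as few as $\log m$ terms.

\section*{VQA}

Consider an initial state $\rho_0$, a circuit $U(\p)$ and an observable $H(c)=\sum_{i=1}^m c_iP_i$, where the $P_i$ are Pauli operators and $c\in\mathbb R^m$. The loss function is $\sum_i c_ia_i$, where
\begin{align}
a_i=\tr\rho P_i\ ,\qquad \rho=U(\p)\rho_0U^\dagger(\p)\ .
\end{align}
We define the \emph{signal} of a state by
\begin{align}
S(\rho)=\sum_{i=1}^m a_i^2\ .
\end{align}

If $\rho_0$ is a stabilizer state and the circuit consists of Clifford gates and Pauli rotations, then $\rho$ is a stabilizer state whenever all angles are multiples of $\pi/2$. At such a Clifford point $a_i\in\{0,\pm1\}$, so the signal counts the non-zero terms.

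Let $G$ be the graph on $\{1,\dots,m\}$ in which $i$ and $j$ are adjacent when $P_i$ and $P_j$ anticommute. For adjacent vertices and any state,
\begin{align}
a_i^2+a_j^2\le1\ , \label{pair}
\end{align}
because $(xP_i+yP_j)^2=x^2+y^2$. Commuting Pauli operators have a common stabilizer eigenstate. So the largest signal of a stabilizer state is the independence number $\alpha=\alpha(G)$, while $\beta(G)=\max_\rho S(\rho)$ by definition.

\section*{Statistical model}

From now on $P_1,\dots,P_m$ are independent and uniform in $\{I,X,Y,Z\}^{\otimes n}$. We put $\ell=\log_2m$ and assume $n\ge\ell^4$, which allows any polynomial number of terms. ``With high probability'' means with probability tending to one as $m\to\infty$, uniformly in $n$. We always take $m$ large, and $C$ denotes an absolute constant that may change from line to line.

\subsection*{Main results}

\begin{theorem}\label{exact}
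With high probability,
\begin{align}
\max_\rho S(\rho)=\alpha=(2+o(1))\log_2m\ .
\end{align}
Moreover, there is an absolute constant $\delta_0>0$ such that, with high probability, for every state with $S(\rho)\ge(2-\delta_0)\ell$ there is a vector $a^0\in\{0,\pm1\}^m$, supported on commuting operators, with
\begin{align}
\|a-a^0\|_2^2\le3\,(\alpha-S(\rho))+1\ . \label{rigid}
\end{align}
\end{theorem}

For $n=2m$ the law of $G$ is within $o(1)$ of the uniform one in total variation, by \eqref{graphlaw} below. Hence \emph{$\beta(G)=\alpha(G)$ for a fraction $1-o(1)$ of all graphs on $m$ vertices}.

The second result is a form of anti-concentration valid in all states at once. Let $(u,v)$ be either of the pairs
\begin{align}
(u,v)=(1,\ \ell^{5/6})\qquad\text{or}\qquad (u,v)=(\ell^{1/4},\ \ell^{2/3})\ , \label{uv}
\end{align}
and write $[c]=u\|c\|_2+v\|c\|_2^{2/3}\|c\|_\infty^{1/3}$. Let $a^*_1\ge a_2^*\ge\dots$ be the numbers $|a_i|$ in decreasing order.

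\begin{theorem}\label{uniform}
With high probability, for both pairs \eqref{uv}, all $c\in\mathbb R^m$, all states and all integers $s\ge1$,
\begin{align}
\|H(c)\|&\le C\,[c]\ , \label{norm}\\
\sum_{i>s}(a_i^*)^2&\le C\,(u^2+v^2s^{-1/3})\ . \label{tail}
\end{align}
\end{theorem}

With the first pair, \eqref{norm} gives
\begin{align}
\|H(c)\|\le C\,(\|c\|_2+\ell^{5/2}\|c\|_\infty)\ , \label{bern}
\end{align}
and \eqref{tail} says that only a bounded signal lies outside the $\ell^5$ largest terms. With the second pair, an arbitrarily small multiple of $\ell$ lies outside the $K\ell$ largest terms, for a large constant $K$.

We prove Theorem~\ref{uniform} first. We then show that the absolute values of the $K\ell$ largest terms add up to at most $(2+o(1))\ell$. Together these facts force a state with nearly maximal signal to polarize a large commuting set. A local argument around that set gives the exact equality.

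\subsection*{Random Pauli operators}

Let $\tau=2^{-n}\tr$. For an operator $X$, $\|X\|$ is the operator norm and $\|X\|_p=(\tau|X|^p)^{1/p}$. We use three elementary facts. First, a uniform Pauli operator $P$ satisfies
\begin{align}
\E\,\tau(XPYP)=\tau(X)\tau(Y)\ . \label{twirl}
\end{align}

Second, call a family of Pauli operators \emph{loop-free}, following \cite{DKS}, if no product of between $1$ and $\ell^3$ of its members, with distinct indices, is proportional to the identity. Our family fails to be loop-free with probability at most $m^{\ell^3}4^{-n}\le2^{-n}$. In a loop-free family a word of length at most $\ell^3$ has zero trace unless each letter occurs an even number of times. So for even $p\le\ell^3$ the norm $\|H(c)\|_p$ does not depend on the signs of the $c_i$, and comparison with a sum of scalar random signs gives
\begin{align}
\|H(c)\|_p\le\sqrt p\,\|c\|_2\ . \label{khin}
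\end{align}
Also, the commutation signs of a fresh uniform Pauli operator with a loop-free family are uniform and $\lfloor\ell^3\rfloor$-wise independent.

Third, for any set $T$ of $t\le n/2$ indices and any graph $A$ on $T$,
\begin{align}
\Pr\big(G[T]=A\big)=2^{-\binom t2}\big(1+O(2^{-n})\big)\ . \label{graphlaw}
\end{align}
Indeed, the Fourier characters of $G[T]$ are indexed by alternating $t\times t$ matrices $B$ over $\mathbb F_2$. Such a character has expectation $(\E(-1)^{x^TBz})^n=2^{-n\operatorname{rank}B}$, where $x,z\in\mathbb F_2^t$ are uniform. There are at most $2^{tr}$ alternating matrices of rank $r$, and $r$ is even, so Fourier inversion gives \eqref{graphlaw}.

\section*{Anti-concentration in all states}

A union bound over $c$ cannot be applied directly. A sum of $t$ terms can be chosen in about $m^t$ ways, but it can be spoiled by a few of its terms at a much smaller cost in probability. We therefore build each sum one term at a time, delete the harmful terms, and treat them recursively. This is in the spirit of the deletion method for subgraph counts \cite{JR}.

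\subsection*{Deletion}

A \emph{list} is a sequence $(i_1,c_1),\dots,(i_t,c_t)$ with distinct indices, in which every $|c_j|$ is a power of two and
\begin{align}
|c_1|\ge\dots\ge|c_t|\ge1/m\ ,\qquad\sum_jc_j^2\le1\ .
\end{align}
A \emph{rule} accepts or rejects the $j$th entry using only the first $j$ entries and the operators $P_{i_1},\dots,P_{i_j}$. Let $H_j$ be the sum of the accepted terms among $c_1P_{i_1},\dots,c_jP_{i_j}$. The rule is \emph{safe} if, for every list and every $j$, the probability of rejection given $P_{i_1},\dots,P_{i_{j-1}}$ is at most $m^{-64}$.

\begin{lemma}\label{deletion}
Let $\|\cdot\|_*$ be the operator norm or one of the norms $\|\cdot\|_p$, and let $C_0\ge1$. Suppose that for some safe rule, with high probability, all lists satisfy $\|H_t\|_*\le C_0(u+v|c_1|^{1/3})$. Then with high probability $\|H(c)\|_*\le20C_0[c]$ for all $c\in\mathbb R^m$.
\end{lemma}

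\begin{proof}
There are at most $(2m(\ell+1))^j$ lists of length $j$. Each has more than $j/16$ rejections with probability at most $2^jm^{-4j}$. So with high probability this happens for no list and no $j$. Initial segments of lists are lists, and $c_j^2$ is non-increasing. Summation by parts then shows that the rejected coefficients of every list have Euclidean norm at most $1/4$.

Let $M=\max_{c\ne0}\|H(c)\|_*/[c]$, attained at a vector with $\|c\|_2=1/2$. Dropping the entries of modulus below $1/m$ changes $H(c)$ by at most $1$ in norm. Round the other moduli up to powers of two. The truncated vector is a convex combination of the signed versions of the rounded one, and each of those, once sorted, is a list with $|c_1|\le2\|c\|_\infty$. Its rejected part $c'$ satisfies $\|c'\|_2\le\|c\|_2/2$ and $\|c'\|_\infty\le2\|c\|_\infty$, so $[c']\le2^{-1/3}[c]$. Therefore
\begin{align}
M[c]\le1+C_0\big(u+v(2\|c\|_\infty)^{1/3}\big)+2^{-1/3}M[c]\le\big(4C_0+2^{-1/3}M\big)[c]\ ,
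\end{align}
which gives $M\le20C_0$.
\end{proof}

\subsection*{Moments}

Put $k=2\lceil50\ell\rceil$. We first prove \eqref{norm} for the $k$th moment.

\begin{lemma}\label{moments}
With high probability $\|H(c)\|_k\le C[c]$ for all $c\in\mathbb R^m$.
\end{lemma}

\begin{proof}
Fix a list and a step $j$. Write $b=|c_1|$, $H=H_{j-1}$, $P=P_{i_j}$ and $M_p=\tau H^p$. For even $q\le k$ let
\begin{align}
T_{q,r}=\tau(H^{q-r}PH^rP)\ ,\qquad Y_q=\max(1,\|H\|_q)\ .
\end{align}

\emph{The rule.} If the earlier operators of the list are not loop-free, accept. Otherwise accept if and only if
\begin{align}
T_{q,r}\le M_{q-r}M_r+C_1\,rkb\,Y_q^{q-1} \label{rule1}
\end{align}
for all even $q\le k$ and even $r$ with $2\le r\le\min(q,\sqrt k)$. We show that this rule is safe for a large absolute constant $C_1$.

For a sign vector $\sigma$, let $H_\sigma$ be $H$ with its terms multiplied by these signs, and let $F(\sigma)=\tau(H^{q-r}H_\sigma^r)$. Then $T_{q,r}=F(\sigma)$ when $\sigma$ lists the commutation signs of $P$. All the operators $H_\sigma$ have $q$-norm $\|H\|_q$. Flipping the sign of the $e$th term subtracts $\Delta_e=2\sigma_ec_eP_{i_e}$ from $H_\sigma$. Telescoping twice and applying H\"older's inequality gives
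\begin{align}
F(\sigma)-F(\sigma^{(e)})=\sum_{d=0}^{r-1}\tau\big(H^{q-r}H_\sigma^d\Delta_eH_\sigma^{r-1-d}\big)+R_e\ ,\qquad|R_e|\le2r^2c_e^2Y_q^{q-2}\ .
\end{align}
For a unit vector $z$, \eqref{khin} gives $\|\sum_ez_e\Delta_e\|_q\le2b\sqrt q$. Also $\sum_ec_e^4\le b^2$. So the vector of differences $(F(\sigma)-F(\sigma^{(e)}))_e$ has Euclidean norm at most
\begin{align}
2rb\sqrt q\,Y_q^{q-1}+2r^2bY_q^{q-2}\le\gamma:=4rb\sqrt k\,Y_q^{q-1}\ .
\end{align}
A function on the cube with this property satisfies $\Pr(|F-\E F|>x)\le2e^{-x^2/\gamma^2}$ for uniform $\sigma$ \cite[Theorem 5.3]{BLM}. Hence $\E(F-\E F)^k\le(C\gamma\sqrt k)^k$.

The polynomial $(F-\E F)^k$ has degree at most $k^{3/2}\le\ell^3$, so the same bound holds for the commutation signs of $P$. By \eqref{twirl}, $\E F=M_{q-r}M_r$. By Markov's inequality each condition \eqref{rule1} fails with probability at most $2^{-k}\le m^{-100}$ if $C_1$ is large. The rule is safe.

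\emph{The accepted sum.} Assume that the whole family is loop-free. Put $y_0=C_2(u+vb^{1/3})$, with $C_2$ a large constant, and $y_j^2=y_0^2(1+c_1^2+\dots+c_j^2)$. By Lemma~\ref{deletion} it suffices to show $\|H_t\|_k\le\sqrt2\,y_0$. If $y_0\ge\sqrt k$ this follows from \eqref{khin}. Otherwise $y_0^3\ge k^2b$ implies $kb\le y_0$, and we prove by induction on $j$ that
\begin{align}
\tau H_j^p\le\frac{y_j^p}{(p+1)^2}\qquad\text{for all even }0\le p\le k\ . \label{inv}
\end{align}
Only accepted steps and $p\ge2$ need to be checked. Write $y=y_{j-1}$, $\mu_p=y^p/(p+1)^2$ and $q=p-2$. Below, $C$ does not depend on $C_2$.

In the expansion of $\tau(H+c_jP)^p$, words with an odd number of letters $P$ vanish. By H\"older's inequality, words with $2d$ such letters contribute at most
\begin{align}
\binom p{2d}c_j^{2d}M_{p-2d}\le\mu_p\frac{(2d+1)^2}{(2d)!}\Big(\frac{pc_j}y\Big)^{2d}\ .
\end{align}
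Since $kb\le y$, the sum over $d\ge2$ is at most $C\mu_p(pc_j/y)^4\le C\mu_p(pc_j^2/y^2)(k^2b/y)$.

Words with two letters $P$ contribute $\frac p2c_j^2\sum_{r=0}^qT_{q,r}$. In an eigenbasis of $H$ with eigenvalues $x_e$,
\begin{align}
T_{q,r}=2^{-n}\sum_{e,f}|P_{ef}|^2x_e^{q-r}x_f^r=T_{q,q-r}\ .
\end{align}
The inequality of arithmetic and geometric means gives $2T_{q,r}\le T_{q,r-1}+T_{q,r+1}$ for odd $r$. It also gives $T_{q,r}\le T_{q,L}$ for even $r,L$ with $L\le r\le q-L$. (A similar truncation is used in \cite{Tropp}.) Thus for even $L\ge2$,
\begin{align}
\sum_{r=0}^qT_{q,r}\le4\sum_{\substack{r\text{ even}\\ r\le\min(L,q/2)}}T_{q,r}+2k\,T_{q,L}\,\mathbf 1_{2L\le q}\ . \label{cut}
\end{align}
We estimate the right side using $T_{q,0}=M_q$ and \eqref{rule1}. For even $r\le q/2$ the induction hypothesis gives $M_{q-r}M_r\le4\mu_q/(r+1)^2$. For $q\ge4$ we also have $M_{q-2}M_2\le4\mu_q/y^2$, because $M_2\le1$. For $q\ge2$ we have $\mu_q^{1/q}\ge y/3\ge1$, and so $Y_q^{q-1}\le3\mu_q/y$.

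For the first pair in \eqref{uv} take $L$ to be the largest even integer not exceeding $\sqrt k$. For the second take $L=2$. Then \eqref{cut} is at most, respectively,
\begin{align}
C\mu_q\Big(1+\frac{k^{5/2}b}y\Big)\qquad\text{and}\qquad C\mu_q\Big(1+\frac k{y^2}+\frac{k^2b}y\Big)\ .
\end{align}
By the choice of $y_0$, the relevant bracket is at most $Cy_0^2/C_2^2$, and so is $k^2b/y$. Since $\mu_q\le9\mu_p/y^2$, for large $C_2$ we obtain
\begin{align}
\tau(H+c_jP)^p\le\mu_p\Big(1+\frac p2\,\frac{c_j^2y_0^2}{y^2}\Big)\le\frac{(y^2+c_j^2y_0^2)^{p/2}}{(p+1)^2}\ ,
\end{align}
which is \eqref{inv}.
\end{proof}

\subsection*{Spectral edge}

Let $N_H(y)$ be the fraction of eigenvalues of $H$ that exceed $y$. Lemma~\ref{moments} gives $N_{H(c)}(C[c])\le m^{-100}$, but this still leaves room for many outliers among $2^n$ eigenvalues. We exclude them by showing that a new term pushes eigenvalues past a slowly moving barrier at a rate that is \emph{quadratic} in $N_H$. The moving barrier is reminiscent of \cite{BSS}, and the quadratic recursion of \cite{ABKU}.

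\begin{lemma}\label{step}
Let $H$ be a fixed Hermitian operator and $P$ a uniform Pauli operator. Let $c$ be a real number with $b=|c|\in(0,1]$, let $h=3b$, and let $1\le r\le9/h$. For real $y$ put
\begin{align}
\mathcal E_H(y)=N_H(y-h/r)N_H(y-9)+N_H(y-h)N_H(y-hr)\ .
\end{align}
Then $\E\big(N_{H+cP}(y+2b^2)-N_H(y)\big)_+\le2b^{-2}\mathcal E_H(y)$.
\end{lemma}

\begin{proof}
The points $y-h/r\ge y-h\ge y-hr\ge y-9$ cut the real line into five intervals, possibly empty, with each cut point assigned to the interval below it. Let $Q_1,\dots,Q_5$ be the corresponding spectral projectors of $H$, from top to bottom. Let $P'$ be the sum of the blocks $Q_ePQ_f$ for which $e,f\ge3$ or $\{e,f\}$ is one of $\{1,5\},\{2,4\},\{2,5\}$.

Every other block, or its adjoint, is a part of $Q_1P(Q_1+\dots+Q_4)$ or of $(Q_1+Q_2)P(Q_1+Q_2+Q_3)$. By \eqref{twirl}, the Hermitian operator $P''=P-P'$ satisfies $\E\,\tau(P''^2)\le2\mathcal E_H(y)$.

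Let $\psi$ be a unit vector in the spectral subspace $H\le y$, and put $\psi_e=Q_e\psi$. Then
\begin{align}
R:=\langle\psi|y+b^2-H|\psi\rangle\ge b^2\|\psi_1\|^2+\frac hr\|\psi_2\|^2+h\|\psi_3\|^2+hr\|\psi_4\|^2+9\|\psi_5\|^2\ ,
\end{align}
while
\begin{align}
|\langle\psi|cP'|\psi\rangle|\le2b\|\psi_1\|\|\psi_5\|+2b\|\psi_2\|\|\psi_4+\psi_5\|+b\|\psi_3+\psi_4+\psi_5\|^2\ .
\end{align}
Each of the three terms is at most $R/3$. So $\langle\psi|H+cP'|\psi\rangle\le y+b^2$. If $\psi$ also lies in the spectral subspace $|P''|\le b$, then $\langle\psi|H+cP|\psi\rangle\le y+2b^2$. The intersection of the two subspaces has relative codimension at most $N_H(y)+b^{-2}\tau(P''^2)$. The claim follows from the min-max principle.
\end{proof}

\begin{proof}[Proof of \eqref{norm}]
\emph{The rule.} At step $j$ write $H=H_{j-1}$, $P=P_{i_j}$, and now $b=|c_j|$, $h=3b$. Accept if and only if
\begin{align}
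N_{H+c_jP}(y+2b^2)\le N_H(y)+m^{73}\mathcal E_H(y) \label{rule2}
\end{align}
holds for all integers $1\le r\le9/h$ and all $y\ge0$ that are multiples of $b^2/r$, and the same holds with $(H,c_j)$ replaced by $(-H,-c_j)$. The condition is trivial for $y>m$, so there are at most $m^6$ conditions to check. By Lemma~\ref{step} each fails with probability at most $2m^{-71}$. The rule is safe.

\emph{The accepted sum.} Assume the conclusion of Lemma~\ref{moments} and fix a list. There is a positive integer $x_0\le C(u+v|c_1|^{1/3})$ such that $N_{\pm H_j}(x_0)\le2^{-k}\le m^{-100}$ for all $j$. By Lemma~\ref{deletion} it suffices to show $\|H_t\|\le x_0+47$. We bound the top eigenvalue, and the same argument applies to $-H_t$.

Divide the list into stages on which $b$ is constant. Consider one stage. Let it have $t_b$ entries, and let $s_b$ be the number of entries in this and all earlier stages, so that $s_bb^2\le1$. Denote its successive accepted sums by $H^{(0)},\dots,H^{(t_b)}$. Suppose that $H^{(0)}\le y_*$, where $y_*\ge x_0+9$ is a multiple of $b^2$. Define the non-increasing function
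\begin{align}
\Phi(z)=m^{75}\max_{0\le j\le t_b}N_{H^{(j)}}(y_*+2b^2j+z)\ ,\qquad\text{so that}\quad\Phi(-9)\le1/m\ .
\end{align}
Let $r\le9/h$ be a positive integer and let $z\ge0$ be a multiple of $h/r$. We have $N_{H^{(0)}}(y_*+z)=0$. Summing \eqref{rule2} over the at most $m$ accepted steps gives
\begin{align}
\Phi(z)\le\max\big\{\Phi(z-h/r)\,\Phi(-9),\ \ \Phi(z-h)\,\Phi(z-hr)\big\}\ . \label{rec}
\end{align}

For $r=1$ this reads $\Phi(z)\le\Phi(z-h)/m$, so $\Phi(ih)\le m^{-i}$ for all integers $i\ge0$. Now take $r=\lceil\sqrt{s_b/\ell}\rceil$, for which $hr\le6$. We claim that
\begin{align}
\Phi(2hr+ih/r)\le m^{-i}\qquad\text{for all integers }i\ge-r\ .
\end{align}
For $i\le0$ this holds because $\Phi(0)\le1$. For $i\ge1$ it follows from \eqref{rec} by induction. The first product is at most $m^{-(i-1)}m^{-1}$. The second is at most $m^{-(i-r)}\Phi(hr)\le m^{-i}$.

Taking $i=r^2$ gives $\Phi(3hr)\le m^{-r^2}\le2^{-s_b}$. Hence the spectral projector $Q$ of $H^{(t_b)}$ above the level
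\begin{align}
y_*'=y_*+2b^2t_b+9br
\end{align}
has $\tau Q<2^{-s_b}$. But $Q$ is a combination of at most $2^{s_b}$ distinct Pauli operators, each with a coefficient of modulus at most $\tau Q$. So $\|Q\|<1$, that is, $Q=0$. Thus $H^{(t_b)}\le y_*'$. The level $y_*'$ is a multiple of $b^2$, so it can serve as $y_*$ for the next stage.

Start from $y_*=x_0+9$ and add up the increments. There are at most $\ell+1$ stages, and
\begin{align}
\sum_bb^2t_b\le1\ ,\qquad\sum_bb\le2\ ,\qquad\sum_bb^2s_b\le4/3\ .
\end{align}
By the Cauchy--Schwarz inequality $\sum_bb\lceil\sqrt{s_b/\ell}\rceil\le4$. The final level is at most $x_0+9+2+36$.
\end{proof}

\begin{proof}[Proof of \eqref{tail}]
Let $s<m$ and $R=u+vs^{-1/6}$. Apply \eqref{norm} to the vector of signs of the $s$ largest $a_i$. This gives $sa_s^*\le C\sqrt s\,R$. Let $c$ be the vector $a$ with those $s$ entries set to zero, so that $\|c\|_\infty\le CR/\sqrt s$. If $\|c\|_2\ge R$, then $\|c\|_\infty\le C\|c\|_2/\sqrt s$, and
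\begin{align}
\|c\|_2^2=\tr\rho H(c)\le C[c]\le CR\|c\|_2\ .
\end{align}
So in any case $\|c\|_2\le CR$. This completes the proof of Theorem~\ref{uniform}.
\end{proof}

\section*{Largest Pauli terms}

We now bound the largest terms with the sharp constant. The idea is that a set of operators which all contribute to the norm must have a highly compressible anticommutation graph. A random graph contains no such subgraph with more than about $2\ell$ vertices.

\begin{lemma}\label{head}
For all fixed $K,\epsilon>0$, with high probability $\sum_{i\in B}|a_i|\le(2+\epsilon)\ell$ for all states and all sets $B$ of at most $K\ell$ indices.
\end{lemma}

\begin{proof}
Put $\eta=\epsilon/(2K)$ and maximize $\|H(x)\|-\eta\|x\|_1$ over $x\in[-1,1]^B$. This function is convex in each orthant, so it has a maximizer with entries $0,\pm1$. Let $T$ be its support and $t=|T|$. The maximum is at most $t$, so $\sum_{i\in B}|a_i|\le t+\epsilon\ell/2$. It suffices to show $t\le(2+\epsilon/2)\ell$, and we may assume $t\ge1$.

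Absorb signs into the $P_i$, so that the maximizer corresponds to $H=\sum_{i\in T}P_i$ and $\lambda=\|H\|$ is an eigenvalue with unit eigenvector $\psi$. By maximality,
\begin{align}
\|H(w)\|\le\lambda-\eta\sum_{i\in T}(1-|w_i|)\qquad\text{for all }w\in[-1,1]^T\ . \label{maximal}
\end{align}
In particular $\|H-P_j\|\le\lambda-\eta$, so $\langle\psi|P_j|\psi\rangle\ge\eta$ for every $j\in T$.

\emph{A covariance inequality.} For $j\in T$ define the row $\sigma_j\in\{\pm1\}^T$ by $P_iP_j=\sigma_{ji}P_jP_i$. Let $V\subseteq T$ be non-empty, and let $\E_V$ denote the average over $j\in V$. Let $w$ and $\Gamma$ be the mean and the covariance matrix of $\sigma_j$ under this average. Put $A=\E_VP_j$, so that $\|A\psi\|\ge\eta$. Since $HP_j=P_jH(\sigma_j)$,
\begin{align}
HA=AH(w)+\E_V\,P_jH(\sigma_j-w)\ . \label{HA}
\end{align}
The last term has norm at most $\sqrt{t\|\Gamma\|}$, because for any unit vector $\chi$
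\begin{align}
\E_V\|H(\sigma_j-w)\chi\|^2=\sum_{i,l}\Gamma_{il}\langle P_i\chi|P_l\chi\rangle\le t\|\Gamma\|\ .
\end{align}
Multiplying \eqref{HA} by $\langle\psi|$ on the left gives $(\lambda-\|H(w)\|)\|A\psi\|\le\sqrt{t\|\Gamma\|}$. We have $\tr\Gamma=\sum_i(1-w_i^2)\le2\sum_i(1-|w_i|)$, so \eqref{maximal} yields
\begin{align}
\|\Gamma\|/t\ge\eta^4g_V^2/4\ ,\qquad\text{where}\quad g_V=\tr\Gamma/t\ . \label{cov}
\end{align}

\emph{Compression.} We use the variance reduction by conditioning of \cite{BRS}. Split $V$ according to the sign $\sigma_{ji}$, for a coordinate $i$ with $\Gamma_{ii}>0$. This lowers the trace of the covariance, averaged over the two parts, by $\sum_l\Gamma_{il}^2/\Gamma_{ii}\ge\sum_l\Gamma_{il}^2$. For the best $i$ this is at least $\|\Gamma\|^2/t$. By \eqref{cov}, $g_V$ decreases on average by at least $\eta^8g_V^4/16$.

Start with the single class $T$, and in each round split in this way every class with $g_V>0$. By Jensen's inequality $g=\sum_V(|V|/t)g_V\in[0,1]$ decreases by at least $\eta^8g^4/16$ per round. So for any $\kappa\in(0,1/2)$ we reach a partition with $g\le\kappa$ and at most $q=q(\eta,\kappa)$ classes.

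Replace each row $\sigma_j$ by the coordinatewise majority of its class. This changes at most $\kappa t^2$ entries of the matrix $(\sigma_{ji})$. Hence $G[T]$ belongs to a fixed family of at most $q^t2^{qt}2^{h_2(\kappa)t^2}$ graphs, where $h_2$ is the binary entropy. By \eqref{graphlaw}, the expected number of $t$-sets inducing such a graph is at most
\begin{align}
2^{\ell t+(h_2(\kappa)-1/2)t^2+O(t)}\ .
\end{align}
Choose $\kappa$ with $h_2(\kappa)<1/2-1/(2+\epsilon/2)$. Then the sum of these expectations over $(2+\epsilon/2)\ell<t\le K\ell$ tends to zero.
\end{proof}

\section*{Optimality of Clifford points}

Theorem~\ref{uniform} and Lemma~\ref{head} already give $\beta\le(2+o(1))\ell$. To remove the error term we need two properties of the graph near its largest independent sets. Fix $\delta=10^{-7}$.

\subsection*{Nearly commuting sets}

\begin{lemma}\label{graph}
With high probability $\alpha=(2+o(1))\ell$ and the following hold.

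(a) If $|W|\le3\ell$, all degrees in $G[W]$ are at most $\ell/100$, and $G[W]$ has a maximal matching with $\nu$ edges, then $|W|\le\alpha+\lceil\nu/2\rceil$.

(b) If $I$ is independent, $|I|\ge(2-\delta)\ell$ and $A\subseteq I$, then at most $2\delta\ell$ vertices outside $I$ have a neighborhood in $I$ that differs from $A$ in at most $\ell/100$ elements.
\end{lemma}

\begin{proof}
Let $f(t)=\binom mt2^{-\binom t2}$, and let $t_0$ be the largest $t$ with $f(t)\ge m^{1/4}$. Then $t_0=(2+o(1))\ell$. Since $f(t+1)/f(t)\le m^{-0.9}$ for $t\ge t_0$,
\begin{align}
f(t)\le m^{1/4-0.9d}\qquad\text{for }t\ge t_0+1+d,\ d\ge0\ . \label{f}
\end{align}
In a uniformly random graph, if $t\sim2\ell$ and $f(t)\to\infty$, then the number $Z$ of independent $t$-sets satisfies $\E Z^2\sim(\E Z)^2$ (\cite{BE}, see \cite[Section 4.5]{AS}). These moments involve at most $2t$ vertices at a time, so by \eqref{graphlaw} the same is true for $G$. With \eqref{f}, this gives $t_0\le\alpha\le t_0+1$ with high probability.

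Note that a set of size at most $3\ell$ has at most $(300e)^{\ell/100}\le m^{0.1}$ subsets of size at most $\ell/100$.

(a) The case $\nu=0$ is trivial, so let $d=\lceil\nu/2\rceil\ge1$. The $2\nu$ matched vertices cover all edges. There are therefore at most $(3\ell m^{0.1})^{2\nu}\le m^{d/2}$ possible graphs on $W$. By \eqref{graphlaw} and \eqref{f}, the expected number of such sets of a given size $t\ge t_0+1+d$ is at most $2m^{1/4-0.4d}\le2m^{-0.15}$. Sum over the $O(\ell^2)$ pairs $(t,\nu)$.

(b) Let $t=|I|\le3\ell$ and $d=\lceil2\delta\ell\rceil$. The expected number of choices of $I$, $A$ and $d$ such vertices is at most
\begin{align}
2\,m^{t+d}\,2^t\,2^{-\binom t2}\big(m^{0.1}2^{-t}\big)^d\ .
\end{align}
For $t\ge(2-\delta)\ell$ we have $t(\ell-t/2)\le\delta\ell^2$ and $d(1.1\ell-t)\le-1.6\delta\ell^2$. So the expectation is at most $2^{-0.6\delta\ell^2+O(\ell)}$. Sum over $t$.
\end{proof}

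\subsection*{Exact maximum}

\begin{proof}[Proof of Theorem~\ref{exact}]
Put $\delta_0=\delta^3$. By \eqref{tail} with the second pair in \eqref{uv}, there is a constant $K$ such that in every state the signal outside the $\lfloor K\ell\rfloor$ largest terms is at most $\delta^3\ell$. By Lemma~\ref{head}, the absolute values of those terms add up to at most $(2+\delta^3)\ell$. In particular $S\le3\ell$ in every state, and hence
\begin{align}
\|H(c)\|\le\sqrt{3\ell}\,\|c\|_2\ . \label{crude}
\end{align}
We also assume the conclusions of Lemma~\ref{graph}. Since $\alpha\ge(2-\delta^3)\ell$, it suffices to consider a state with $S=S(\rho)\ge(2-\delta^3)\ell$.

\emph{Polarized terms.} The set $I=\{i:|a_i|\ge1-\delta\}$ is independent by \eqref{pair}. We have $a_i^2\le(1-\delta)|a_i|+\delta\,\mathbf1_{i\in I}$. Summing over the largest terms gives
\begin{align}
(2-2\delta^3)\ell\le(1-\delta)(2+\delta^3)\ell+\delta|I|\ .
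\end{align}
So $|I|\ge(2-3\delta^2)\ell\ge(2-\delta)\ell$, and Lemma~\ref{graph}(b) applies to $I$.

\emph{Nearby terms.} Let $J$ be the set of vertices outside $I$ with at most $\ell/200$ neighbors in $I$. By (b), $|J|\le2\delta\ell$. So $W=I\cup J$ has size at most $3\ell$ and degrees at most $\ell/100$. Choose a maximal matching in $G[W]$, with $\nu$ edges. Every edge meets $J$, so $\nu\le2\delta\ell$. Let $W'$ be the independent set of unmatched vertices, and put
\begin{align}
D=\sum_{i\in W'}(1-a_i^2)\ .
\end{align}
By \eqref{pair} each matched pair carries signal at most one. Together with (a), this gives
\begin{align}
\sum_{i\in W}a_i^2\le\nu+(|W|-2\nu)-D\le\alpha-\lfloor\nu/2\rfloor-D\ . \label{near}
\end{align}

\emph{Distant terms.} We show that the remaining terms recover at most half of the deficit $D$. Let $I'=I\cap W'$, so that $|I\setminus I'|\le2\delta\ell$. The operator
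\begin{align}
\Lambda=\sum_{i\in I'}\frac{1-\sgn(a_i)P_i}2
\end{align}
counts the violated stabilizers in $I'$. Its expectation in $\rho$ is at most $\min(D/2,\,3\delta\ell/2)$. Let $\Pi$ be the projector onto $\Lambda\le\ell/800$, and let $p=\tr\rho(1-\Pi)$. By Markov's inequality,
\begin{align}
p\le400D/\ell\ ,\qquad p\le1200\delta\ . \label{p}
\end{align}

A Pauli operator $Q$ flips the eigenvalue of each stabilizer with which it anticommutes. So $\Pi Q\Pi=0$ whenever $Q$ anticommutes with more than $\ell/400$ of the $P_i$, $i\in I'$. For $j\notin W$ this applies to $Q=P_j$, because $j$ has more than $\ell/200-2\delta\ell$ neighbors in $I'$. For $j,l\notin W$ it applies to $Q=P_jP_l$, unless the neighborhoods of $j$ and $l$ in $I$ differ in at most $\ell/400+2\delta\ell\le\ell/100$ elements. By (b), for each $j$ there are at most $2\delta\ell$ such $l$, including $l=j$.

Hence for every unit vector $c$ supported outside $W$,
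\begin{align}
\Pi H(c)\Pi=0\ ,\qquad\|H(c)\Pi\|^2\le\sum_{j,l}|c_jc_l|\,\|\Pi P_jP_l\Pi\|\le2\delta\ell\ .
\end{align}
Splitting $H(c)$ into blocks with respect to $\Pi$ and using \eqref{crude}, we find
\begin{align}
\tr\rho H(c)\le2\sqrt p\,\sqrt{2\delta\ell}+p\sqrt{3\ell}\ .
\end{align}
Maximize over $c$, square, and use \eqref{p}:
\begin{align}
\sum_{j\notin W}a_j^2\le16\delta\ell p+6\ell p^2\le7216\,\delta\ell p\le400\cdot7216\,\delta D\le D/2\ . \label{far}
\end{align}

Adding \eqref{near} and \eqref{far} gives
\begin{align}
S\le\alpha-\lfloor\nu/2\rfloor-D/2\ . \label{final}
\end{align}
In particular $S\le\alpha$. A stabilizer state attains $\alpha$, which proves the first claim.

Finally, let $a_i^0$ be the sign of $a_i$ for $i\in W'$ (either sign if $a_i=0$), and zero elsewhere. Since $(1-|a_i|)^2\le1-a_i^2$, we get $\|a-a^0\|_2^2\le D+\nu+D/2$. By \eqref{final} this is at most $3(\alpha-S)+1$.
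\end{proof}

\section*{Warm starts}

The results hold for all states simultaneously, so the circuit and the initial state may depend on the observables in any way. Three consequences follow, all with high probability.

First, passing from continuous parameters to Clifford points loses no signal, provided the Clifford points of the circuit prepare every pure stabilizer state. For such circuits the discrete warm start proposed in \cite{Nemkov} is exactly optimal, and finding it amounts to finding a largest independent set of $G$.

Second, the continuous problem is no easier, even approximately. In any state the set $I=\{i:a_i^2>1/2\}$ is independent. The inequality $a_i^2\le|a_i|/\sqrt2+(1-1/\sqrt2)\mathbf1_{i\in I}$, together with \eqref{tail} and Lemma~\ref{head}, gives
\begin{align}
S\le(\sqrt2+o(1))\ell+(1-1/\sqrt2)|I|\ .
\end{align}
So the expectation values of any state with $S\ge1.71\ell$ reveal an independent set of size at least $1.009\ell$. Finding such a set efficiently in a random graph is a problem that goes back to Karp \cite{Karp}.

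Third, a large signal should not be confused with a low loss. Suppose that $s$ terms satisfy $|a_i|\ge\epsilon$, and let $\Sigma\ge s\epsilon$ be the sum of their absolute values. By \eqref{bern}, $\Sigma\le C(\sqrt{\Sigma/\epsilon}+\ell^{5/2})$. Hence in every state and for every $\epsilon>0$,
\begin{align}
\sum_{i:\,|a_i|\ge\epsilon}|a_i|\le C\,(1/\epsilon+\ell^{5/2})\ . \label{active}
\end{align}
For the observable $\O=m^{-1/2}\sum_iP_i$ we have $\tau\O=\tau\O^3=0$ and $\tau\O^2=1$. Thus $\tau[(\O+1)(\O-1)^2]=0$, and the ground energy is at most $-1$. By \eqref{active}, all terms much larger than $m^{-1/2}$ together contribute only $o(1)$ to this loss. Low-energy states must instead spread their signal over a constant fraction of the terms.

The ground state of $\O$ also shows that the exponent $2$ in Theorem~\ref{exact} is critical. The maximum of $\sum_i|a_i|^p$ equals $\alpha$ for every $p\ge2$, and is at least $m^{1-p/2}$ for $1\le p<2$.

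\section*{Conclusion}

In the random Pauli model, anti-concentration is a property of the entire state space. Outside polylogarithmically many terms every state has bounded signal, and the largest total signal equals an integer attained at a stabilizer state. The identity $\beta=\alpha$, though false in general, is the typical behavior.

Our results are asymptotic, and we have not optimized the constants. They concern independent global Pauli operators and do not cover local Hamiltonians. We expect that $\ell^{5/2}$ in \eqref{bern} can be replaced by $\ell$, which a largest commuting set shows would be optimal, but we have not proved this. The bound on the spectral edge already holds at that scale, so only Lemma~\ref{moments} would need to be improved.

\begin{thebibliography}{99}

\bibitem{Cerezo} M.~Cerezo et al. ``Variational quantum algorithms''. Nat. Rev. Phys. {\bf 3}, 625 (2021).

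\bibitem{McClean} J.~R. McClean, S.~Boixo, V.~N. Smelyanskiy, R.~Babbush, and H.~Neven. ``Barren plateaus in quantum neural network training landscapes''. Nat. Commun. {\bf 9}, 4812 (2018).

\bibitem{Larocca} M.~Larocca et al. ``Barren plateaus in variational quantum computing''. Nat. Rev. Phys. {\bf 7}, 174 (2025).

\bibitem{Ravi} G.~S. Ravi et al. ``CAFQA: A classical simulation bootstrap for variational quantum algorithms''. Proc. ASPLOS (2023). arXiv:2202.12924.

\bibitem{Traps} N.~A. Nemkov, E.~O. Kiktenko, and A.~K. Fedorov. ``Barren plateaus swamped with traps''. Phys. Rev. A {\bf 111}, 012441 (2025).

\bibitem{Nemkov} N.~A. Nemkov. ``Statistical models of barren plateaus and anti-concentration of Pauli observables'' (2025). arXiv:2505.08758.

\bibitem{XSW} Z.-P. Xu, R.~Schwonnek, and A.~Winter. ``Bounding the joint numerical range of Pauli strings by graph parameters''. PRX Quantum {\bf 5}, 020318 (2024).

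\bibitem{HO} M.~B. Hastings and R.~O'Donnell. ``Optimizing strongly interacting fermionic Hamiltonians''. Proc. STOC, 776 (2022).

\bibitem{ACKK} E.~R. Anschuetz, C.-F. Chen, B.~T. Kiani, and R.~King. ``Strongly interacting fermions are nontrivial yet nonglassy''. Phys. Rev. Lett. {\bf 135}, 030602 (2025).

\bibitem{CGY} S.~Chen, W.~Gong, and Q.~Ye. ``Optimal tradeoffs for estimating Pauli observables''. Proc. FOCS, 1086 (2024).

\bibitem{GHG} C.~de~Gois, K.~Hansenne, and O.~G\"uhne. ``Uncertainty relations from graph theory''. Phys. Rev. A {\bf 107}, 062211 (2023).

\bibitem{SLH} J.~Stempin, S.~Llorens, and F.~Huber. ``Counterexamples to the fractional coloring conjecture for triply efficient shadow tomography'' (2026). arXiv:2608.20113.

\bibitem{Perfect} Z.-P. Xu, J.~Wang, Q.~Ye, G.~Ko{\ss}mann, R.~Schwonnek, and A.~Winter. ``Simultaneous variances of Pauli strings, weighted independence numbers, and a new kind of perfection of graphs'' (2025). arXiv:2511.13531.

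\bibitem{Juhasz} F.~Juh\'asz. ``The asymptotic behaviour of Lov\'asz' $\vartheta$ function for random graphs''. Combinatorica {\bf 2}, 153 (1982).

\bibitem{Liu} Y.-K. Liu. ``Universal low-rank matrix recovery from Pauli measurements''. Proc. NIPS (2011). arXiv:1103.2816.

\bibitem{CDBBT} C.-F. Chen, A.~M. Dalzell, M.~Berta, F.~G. S.~L. Brand\~ao, and J.~A. Tropp. ``Sparse random Hamiltonians are quantumly easy''. Phys. Rev. X {\bf 14}, 011014 (2024).

\bibitem{BvH} T.~Brailovskaya and R.~van Handel. ``Universality and sharp matrix concentration inequalities'' (2022). arXiv:2201.05142.

\bibitem{DKS} M.~Ding, R.~King, and T.~Schuster. ``Classical algorithms for sparse random Hamiltonians via free probability'' (2026). arXiv:2611.33128.

\bibitem{JR} S.~Janson and A.~Ruci\'nski. ``The deletion method for upper tail estimates''. Combinatorica {\bf 24}, 615 (2004).

\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. ``Concentration Inequalities''. Oxford University Press (2013).

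\bibitem{Tropp} J.~A. Tropp. ``Second-order matrix concentration inequalities''. Appl. Comput. Harmon. Anal. {\bf 44}, 700 (2018).

\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. ``Twice-Ramanujan sparsifiers''. SIAM J. Comput. {\bf 41}, 1704 (2012).

\bibitem{ABKU} Y.~Azar, A.~Z. Broder, A.~R. Karlin, and E.~Upfal. ``Balanced allocations''. SIAM J. Comput. {\bf 29}, 180 (1999).

\bibitem{BRS} B.~Barak, P.~Raghavendra, and D.~Steurer. ``Rounding semidefinite programming hierarchies via global correlation''. Proc. FOCS, 472 (2011).

\bibitem{BE} B.~Bollob\'as and P.~Erd\H{o}s. ``Cliques in random graphs''. Math. Proc. Cambridge Philos. Soc. {\bf 80}, 419 (1976).

\bibitem{AS} N.~Alon and J.~H. Spencer. ``The Probabilistic Method'', 4th edition. Wiley (2016).

\bibitem{Karp} R.~M. Karp. ``The probabilistic analysis of some combinatorial search algorithms''. In Algorithms and Complexity: New Directions and Recent Results. Academic Press (1976).

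\end{thebibliography}

\end{document}
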